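# A short proof of Stone's theorem on histogram selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone showed that a cross-validatory choice among polynomially many regular histograms is asymptotically optimal for integrated squared error, with probability one, when the density is bounded and the squared bias has a power lower bound. A short, self-contained proof of this theorem is given. Both random error terms are controlled by one elementary exponential inequality, the quadratic term by way of a stopping time. The same proof allows the condition on the bias to be weakened.

*AMS 2020 subject classifications.* Primary 62G07; secondary 62G20, 60G42.

*Key words and phrases.* Histogram, cross-validation, asymptotic optimality, stopping time.

## 1. Statement of the result

Consider an i.i.d. sequence $X_1,X_2,\dots$ in $\mathbb R^d$ whose law $P$ has a density $p\le M<\infty$, and write $P_n$ for the empirical distribution of its first $n$ terms. Throughout, $Pg=\int g\,dP$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure.

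A parameter $h=(a,b)\in\mathbb R^d\times(0,\infty)^d$ divides $\mathbb R^d$ into the cells
$$
I_{h\ell}=\prod_{j=1}^d\,[\,a_j+(\ell_j-1)b_j,\ a_j+\ell_jb_j),\qquad \ell\in\mathbb Z^d,
$$
of volume $v_h=b_1\cdots b_d$. The histogram $p_{nh}$ and its mean $p_h$ take the values $P_n(I_{h\ell})/v_h$ and $P(I_{h\ell})/v_h$ on $I_{h\ell}$. Put
$$
L_{nh}=\|p_{nh}-p\|^2,\qquad
K_{nh}=\frac1{v_h}\Big(\frac2n-\sum_\ell P_n^2(I_{h\ell})\Big),\qquad
J_{nh}=\|p_h-p\|^2+\frac1{nv_h}.
$$

The parameter ranges over a nonempty finite set $H_n$, where $\#(H_n)=O(n^c)$ for some $c>0$. The selected value $\hat h_n$ is any minimizer of $K_{nh}$ over $H_n$. Stone (1985) worked under the following assumption.

**CONDITION 1.** For some $\alpha,\beta>0$, the bound $\|p_h-p\|^2\ge\alpha\min(v_h^\beta,1)$ holds for all $n\ge1$ and $h\in H_n$.

Only the following consequence of it will be used.

**CONDITION 2.** $\displaystyle \min_{h\in H_n} nJ_{nh}/\log n\to\infty$ as $n\to\infty$.

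To see the implication, put $s=n^{1/(1+\beta)}$. If $v_h\le1/s$, then $nJ_{nh}\ge s$. If $v_h>1/s$, then Condition 1 gives $nJ_{nh}\ge\alpha ns^{-\beta}=\alpha s$.

**THEOREM 1.** *Let $p$ be bounded and $\#(H_n)=O(n^c)$. Under Condition 2, and in particular under Condition 1,*
$$
\lim_{n\to\infty}\frac{L_{n\hat h_n}}{\min_{h\in H_n}L_{nh}}=1\qquad\text{with probability one.}
$$

Under Condition 1 this is the theorem of Stone (1985). His proof bounds all even moments of $\|p_{nh}-p_h\|^2-1/(nv_h)$ by Poissonization and cumulants, and returns to a fixed sample size through a compactness argument for polynomials. For related asymptotic results see Burman (1985) and Marron (1987). For oracle inequalities covering wider classes of estimates see Celisse (2014), Arlot and Lerasle (2016), and Lerasle, Magalhães and Reynaud-Bouret (2016). The last paper relies on the exponential inequality for degenerate $U$-statistics of Giné, Latała and Zinn (2000) and Houdré and Reynaud-Bouret (2003). For polynomially many histograms with $v_h\ge1/n$, the two 2016 papers have remainders of order $(\log n)^2/n$. The proof below needs neither higher moments nor a $U$-statistic inequality, and it puts no lower bound on $v_h$.

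The comparison with $J_{nh}$ and the separation into a linear and a quadratic error are Stone's. Lemma 3, which is proved in full, is a crude form of the martingale Bernstein inequality (Freedman, 1975). Martingales were applied to integrated squared error by Hall (1984). Stopping a squared norm so that it controls its own increments is also a known device; the closest instance I know is Li (2024), which concerns sub-Gaussian random projections. The contribution here is to show that this device, with the trivial bound (3) below, disposes of the difficult part of Stone's theorem.

## 2. Motivation for $J_{nh}$

The loss is a perturbation of the nonrandom quantity $J_{nh}$, and so is the criterion, apart from a term that does not involve $h$. The two errors that occur are
$$
G_{nh}=(P_n-P)(p_h-p),\qquad D_{nh}=\|p_{nh}-p_h\|^2-\frac1{nv_h}.
$$
Indeed, $p_h$ is the orthogonal projection of $p$ onto the square integrable functions that are constant on cells. Hence
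$$
L_{nh}=J_{nh}+D_{nh}.\tag{1}
$$
Also $K_{nh}=2/(nv_h)-\|p_{nh}\|^2$, where
$$
\|p_{nh}\|^2=\|p_h\|^2+2(P_n-P)p_h+\|p_{nh}-p_h\|^2
$$
and $\|p_h\|^2=\|p\|^2-\|p_h-p\|^2$. With $C_n=\|p\|^2+2(P_n-P)p$, this gives
$$
K_{nh}+C_n=J_{nh}-D_{nh}-2G_{nh}.\tag{2}
$$
The task is therefore to show that $G_{nh}$ and $D_{nh}$ are uniformly small relative to $J_{nh}$.

## 3. Proof of Theorem 1

Fix $0<\varepsilon<1/6$ and put
$$
\delta_{nh}=2\exp\Big\{-\frac{\varepsilon^2}{8}\min\Big(\frac{nJ_{nh}}M,\ \sqrt{\frac n2}\,\Big)\Big\}.
$$
The next two bounds hold for every $n$ and $h$. They are proved after the theorem has been deduced from them.

**LEMMA 1.** $\Pr(|G_{nh}|>\varepsilon J_{nh})\le\delta_{nh}$.

**LEMMA 2.** $\Pr(|D_{nh}|>4\varepsilon J_{nh})\le\delta_{nh}$.

Under Condition 2, $\max_{h\in H_n}\delta_{nh}$ tends to zero faster than every power of $1/n$, so $\sum_n\sum_{h\in H_n}\delta_{nh}<\infty$. By the Borel–Cantelli lemma, (1) and (2), the following holds with probability one: for all large $n$ and all $h\in H_n$,
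$$
|L_{nh}-J_{nh}|\le4\varepsilon J_{nh},\qquad |K_{nh}+C_n-J_{nh}|\le6\varepsilon J_{nh}.
$$
Since $\hat h_n$ minimizes $K_{nh}+C_n$, the second inequality yields $(1-6\varepsilon)J_{n\hat h_n}\le(1+6\varepsilon)J_{nh}$ for all $h\in H_n$. The first then yields
$$
1\le\frac{L_{n\hat h_n}}{\min_{h\in H_n}L_{nh}}\le\frac{(1+4\varepsilon)(1+6\varepsilon)}{(1-4\varepsilon)(1-6\varepsilon)}.
$$
Letting $\varepsilon\to0$ along a sequence gives the theorem.

For the proofs of the lemmas, fix $n$ and $h$ and drop the subscripts from $J$, $v$ and $\delta$. Put $B=\max(M,J\sqrt{2n})$, so that $\delta=2\exp\{-\varepsilon^2nJ/(8B)\}$.

**LEMMA 3.** *For $1\le i\le n$, let $g_i(x)$ be a measurable function of $(x,X_1,\dots,X_{i-1})$ with $|g_i|\le B$ and $\|g_i\|^2\le2J$. Then*
$$
\Pr\Big(\Big|\frac1n\sum_{i=1}^n\big(g_i(X_i)-Pg_i\big)\Big|>\varepsilon J\Big)\le\delta .
$$

**PROOF.** Let $\lambda=\pm\varepsilon/(4B)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $Pg_i^2\le M\|g_i\|^2\le2BJ$,
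$$
E\big[e^{\lambda g_i(X_i)}\mid X_1,\dots,X_{i-1}\big]\le1+\lambda Pg_i+2\lambda^2BJ\le\exp(\lambda Pg_i+2\lambda^2BJ).
$$
Successive conditioning shows that $S=\sum_i(g_i(X_i)-Pg_i)$ satisfies $Ee^{\lambda S}\le\exp(2\lambda^2BnJ)$. By Markov's inequality, each of the events $S>\varepsilon nJ$ and $S<-\varepsilon nJ$ has probability at most
$$
\exp(2\lambda^2BnJ-|\lambda|\varepsilon nJ)=\delta/2.\qquad\blacksquare
$$

**PROOF OF LEMMA 1.** Apply Lemma 3 with $g_i=p_h-p$. Here $\|g_i\|^2\le J$, and $|g_i|\le M$ because $p$ and $p_h$ take values in $[0,M]$. $\blacksquare$

**PROOF OF LEMMA 2.** It may be assumed that $M/n\le\varepsilon J$, since otherwise $\delta\ge2e^{-\varepsilon/8}>1$.

Let $\phi_x$ equal $1/v$ on the cell containing $x$ and zero elsewhere. Build up $p_{nh}-p_h$ one observation at a time:
$$
f_k=\frac1n\sum_{i=1}^k(\phi_{X_i}-p_h),\qquad 0\le k\le n.
$$
Thus $f_0=0$ and $f_n=p_{nh}-p_h$. Each $f_k$ is constant on cells, so $\langle f_k,\phi_x-p_h\rangle=f_k(x)-Pf_k$ and
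$$
f_k(x)^2\le\|f_k\|^2/v\le nJ\,\|f_k\|^2.\tag{3}
$$
Expanding the square gives
$$
\|f_i\|^2-\|f_{i-1}\|^2=\frac2n\big(f_{i-1}(X_i)-Pf_{i-1}\big)+\frac1{n^2}\|\phi_{X_i}-p_h\|^2.\tag{4}
$$
In the last term, $\|\phi_x-p_h\|^2=1/v-2p_h(x)+Pp_h$ differs from $1/v$ by at most $2M$.

Let $T$ be the first $k\le n$ with $\|f_k\|^2>2J$, and let $T=n$ if there is none. For $1\le i\le n$ put
$$
g_i=f_{i-1}\,1_{\{i\le T\}}.
$$
The event $\{i\le T\}$ says that $\|f_k\|^2\le2J$ for all $k<i$. Hence $g_i$ is determined by $X_1,\dots,X_{i-1}$ and satisfies $\|g_i\|^2\le2J$. By (3), $|g_i|\le J\sqrt{2n}\le B$, so Lemma 3 applies.

Now sum (4) over $i\le T$. Outside an event of probability at most $\delta$,
$$
\Big|\,\|f_T\|^2-\frac T{n^2v}\Big|\le\Big|\frac2n\sum_{i=1}^n\big(g_i(X_i)-Pg_i\big)\Big|+\frac{2M}n\le4\varepsilon J.\tag{5}
$$
Because $T/(n^2v)\le J$, inequality (5) implies $\|f_T\|^2\le(1+4\varepsilon)J<2J$. By the definition of $T$, this forces $T=n$, and then (5) reads $|D_{nh}|\le4\varepsilon J$. $\blacksquare$
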